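# Cost Maps for Demonstrations That Never Cross Twice

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to plan from demonstrations presupposes that some cost map makes a planner behave like the teacher. We ask when such a map exists, allowing each edge its own cost. Two uniquely optimal routes cannot part and meet again. For planar routes in general position, we show that this necessary condition is nearly sufficient. Given $m$ such routes, no two crossing twice, one cost map makes every portion of every route optimal within a factor $1+\sqrt2$. Another makes a shortest-path planner reproduce every route exactly from $O(\log m)$ waypoints. Planarity and general position are both needed for a constant factor. On the torus the factor can be $\Omega(\sqrt m)$. When consistent routes may share edges of an $n$-vertex planar graph, it can be $\Omega(\sqrt{\log n/\log\log n})$.

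## 1. Introduction

A cost map compresses behavior: one number per move determines a route for every start and goal. Maximum Margin Planning (MMP) (Ratliff et al., 2006) exploits this by fitting costs under which a teacher's routes beat their alternatives. It does not assume that the teacher optimizes anything. The planner serves as a hypothesis class.

This leaves open how expressive the class is. When training fails, richer features may help, or there may be no suitable cost map at all. One obstruction is easy to see. If two demonstrations connect the same two points differently, they cannot both be uniquely optimal. Call a set of routes *consistent* if this never happens.

On general graphs, consistency guarantees little. Cizma and Linial (2026) showed that a consistent choice of routes between all pairs of $n$ points can be made optimal within a factor $O(\sqrt n)$, and that this is tight up to logarithms. Ground vehicles, however, move in the plane.

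We prove three things about that setting.

- Consistent planar routes in general position can all be made optimal within a factor $1+\sqrt2$, whatever their number or shape (Theorem 1).
- The same routes can be reproduced exactly from logarithmically many waypoints each (Theorem 2). For arbitrary routes in general position, this determines the number of planner calls needed for exact imitation up to a logarithmic factor (Corollary 1).
- Exact reproduction can fail without waypoints. The constant factor fails on the torus, and also on planar graphs with shared edges (Section 4).

These results concern representation of the given routes, and make no claim about generalization to new terrain. Routes that share edges are covered by Theorems 1 and 2 only after an arbitrarily small displacement into separate lanes. Section 5 discusses earlier work and what remains open.

## 2. Preliminaries

A *route* is a simple piecewise smooth arc, or a simple path in a graph. A finite family of routes is *consistent* if the intersection of any two is empty or connected. It is in *general position* if any two routes meet in finitely many points, each a proper crossing interior to both, and no point lies on three routes. A family with both properties is *simple*. Thus two routes of a simple family cross at most once.

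The *map* of a simple family is the graph formed by its routes. Its vertices are the crossings, the route ends, and one midpoint between each two consecutive crossings on a route. We discard routes that cross nothing, so every edge has exactly one crossing as an endpoint.

A *cost map* $c$ assigns a positive cost to each undirected edge. Our cost maps extend to any finite graph containing a subdivision of the map, such as a fine grid: divide each cost among the corresponding moves, and make all other moves prohibitively expensive.

### 2.1. Measures of Imitation

A *rival* of a path $P$ is a different simple path with the same ends. The *stretch* of $c$ is the least $\alpha\ge1$ such that $c(P)\le\alpha\,c(R)$ for every subpath $P$ of a route and every rival $R$ of $P$.

*Waypoints* divide a route into *legs*. We say that $c$ *reproduces* the route if each leg is strictly cheaper than all its rivals. In that case, for any finite loss $\mathcal L$, a large multiple of $c$ satisfies
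$$c(P)+\mathcal L(R,P)\le c(R)$$
for all legs $P$ and rivals $R$. These are the MMP constraints with zero slack and one indicator feature per edge.

### 2.2. Linear Programming Formulation

We identify a path with its vector of edge counts. A *rerouting* is a nonempty finite list of triples $(\lambda_i,P_i,R_i)$, where $\lambda_i>0$, $P_i$ is a subpath of a route, and $R_i$ is a rival of $P_i$. Its *loads* are
$$f=\sum_i\lambda_iP_i,\qquad g=\sum_i\lambda_iR_i .$$

**Lemma 1. Duality.** *If some rerouting has $\alpha g\le f$ on every edge, then every cost map has stretch at least $\alpha$. Otherwise, for $\alpha\ge1$, some cost map has stretch at most $\alpha$.*

*Proof.* If $\alpha g\le f$, then $\sum_i\lambda_i\bigl(c(P_i)-\alpha c(R_i)\bigr)\ge0$, so some term is nonnegative.

For the converse, let $M$ have one row $\alpha R-P$ for each subpath and rival. By Ville's theorem of the alternative, either $\lambda^TM\le0$ for some nonzero $\lambda\ge0$, or $Mc>0$ for some $c\ge0$. In the second case, adding a small constant to every entry of $c$ preserves the strict inequalities. □

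### 2.3. Separating Routes into Lanes

**Lemma 2. Lanes.** *Any consistent family of paths in a plane graph becomes simple after an arbitrarily small displacement.*

*Proof.* Thicken vertices into small discs and edges into thin bands. Draw each route through its discs and bands in order, in general position, with as few crossings in total as possible.

Suppose two curves cross at both $p$ and $q$. These points lie over the common subpath of the two routes, so the two subarcs from $p$ to $q$ traverse the same discs and bands. Exchange those subarcs, separate the curves at $p$ and $q$, and erase any loops. This gives a drawing of the same kind with fewer crossings, a contradiction. □

## 3. Constructing Cost Maps

### 3.1. Guarantees without Waypoints

A subpath and its rival form a closed walk, and two closed walks in the plane cross an even number of times. Every crossing between demonstrations therefore forces another crossing that involves a rival. Rivals with small load cannot supply enough of these.

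**Theorem 1. Constant stretch.** *Every simple family of routes in the plane has a cost map with stretch at most $1+\sqrt2$.*

*Proof.* By Lemma 1, it suffices to exclude a rerouting with $(1+\sqrt2)g\le f$. Such a rerouting would satisfy
$$f+g\le\sqrt2\,f. \tag{1}$$

Put $z_i=P_i+R_i$. The rival $R_1$ must leave the route containing $P_1$. Hence there is a crossing at which $z_1$ uses an edge of each of the two routes. Orient those routes so that these two edges point away from the crossing, and orient all other routes arbitrarily.

Near each crossing $v$, choose positively oriented coordinates in which one route heads east and the other north. Call the four incident edges $E_v,N_v,W_v,S_v$. For edge vectors $x,y$, define
$$B(x,y)=\sum_v\bigl[x(E_v)\,y(N_v)+x(S_v)\,y(W_v)\bigr].$$

Make a second copy of the map by shifting each route slightly to its left. The copy of $v$ lies northwest of $v$. The two maps cross only where the copy of $E_v$ meets $N_v$ and where the copy of $S_v$ meets $W_v$. Thus $B(z_i,z_k)$ counts, with multiplicity, the crossings of two closed walks in the plane. It is even.

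Also $B(P_i,P_k)\in\{0,1\}$. It is zero if the two subpaths lie on the same route. Otherwise their routes have at most one crossing, and at most one of its two terms contributes.

Since $B(z_i,z_k)$ is even and at least $B(P_i,P_k)$,
$$B(z_i,z_k)\ge2B(P_i,P_k).$$
For $i=k=1$ this is strict: the right side is zero, and our orientation makes the left side positive. Summing with weights $\lambda_i\lambda_k$ gives
$$B(f+g,f+g)>2B(f,f).$$
As $B$ has nonnegative coefficients, this contradicts (1). □

For any fixed rational $\alpha>1+\sqrt2$, a map with stretch at most $\alpha$ can be found in polynomial time. The constraints $c\ge1$ and $c(P)\le\alpha c(R)$ form a feasible linear program, and a shortest-path planner separates them.

### 3.2. Exact Imitation with Waypoints

Small stretch says that the teacher's route is nearly optimal, but the planner may still return a different one. The next result controls the planner's output.

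**Theorem 2. Exact reproduction.** *For every simple family of $m\ge2$ routes in the plane, one cost map reproduces all routes from $O(\log m)$ waypoints per route. The costs are integers with $O(\log^2m)$ bits, and costs and waypoints can be found in expected polynomial time.*

We charge tolls for entering or leaving each leg, on a hierarchy of scales. A leg's own toll keeps the planner on it. The danger is that the planner leaves anyway, to avoid a larger toll belonging to some other leg. We arrange for each such larger toll to be part of a closed barrier that the planner must cross.

*Proof.* Treat each component of the map separately, and put $J=\lceil\log_2m\rceil+2$.

**Ranks, levels and gates.** We will choose ranks $\rho(j)\in\{1,\dots,J\}$ for the routes so that the union $A_r$ of all routes of rank at most $r$ is connected or empty.

For $r<\rho(j)$, let $I_r(j)$ be the smallest subpath of $j$ containing $j\cap A_r$, possibly empty. For $r\ge\rho(j)$, let $I_r(j)=j$. The *level* $\ell_j(v)$ of a vertex $v$ of $j$ is the least $r$ with $v\in I_r(j)$.

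If $j$ crosses $k$ at $v$, then $\ell_j(v)\le\rho(k)$. Call $v$ a *gate* of $j$ if equality holds.

For $r<\rho(j)$, the ends of a nonempty $I_r(j)$ are gates. Indeed, such an end $v$ is a crossing with a route of some rank $s\le r$. If $v$ belonged to $I_{s-1}(j)$, it would be an end of that subpath too. It would then lie in $A_{s-1}$, although neither route through it has rank below $s$.

**Choosing ranks with few gates.** Take a breadth-first tree of the graph whose nodes are routes and whose edges are crossings. Give each route an independent integer label $h\le J$ with
$$\Pr[h\le r]=2^{r-J}\qquad(r\le J).$$
Let $\rho(k)$ be the least label in the subtree of $k$. A parent's rank is at most its child's, so each $A_r$ is connected or empty. With probability at least $3/4$, all labels are positive.

The routes crossing $j$ occupy at most three depths of the tree. Fix one depth and one direction along $j$. For each route of that depth, in the order in which it crosses $j$, list the members of its subtree. The subtrees are disjoint, so the labels in this list are independent. Call an entry a *record* if its label is at most every earlier label.

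Suppose that the crossing $v$ with $k$ is a gate of level $r$. Since $v\notin I_{r-1}(j)$, in one of the two directions no route of rank below $r$ crosses $j$ before $v$. In the list for that direction and the depth of $k$, a member of $k$'s subtree with label $r$ is a record. Hence the number of gates of $j$ is at most the total number of records in six lists.

Extend a list with further independent labels. Each record after the first is strictly smaller than its predecessor with probability $1/2$, independently of the past. More than $8J$ records with positive labels would require fewer than $J$ strict decreases in $8J$ steps. By Hoeffding's inequality, this has probability at most $e^{-9J/4}\le(4m)^{-3}$.

There are at most $6m$ lists. So with probability greater than $1/2$, all ranks are valid and every route has at most $48J$ gates. Fix such a choice.

**Waypoints.** Use the gates of each route and their neighbors on that route. This gives at most $144J$ waypoints per route. Each leg is either a single edge at a gate or a *long leg*, meaning a component of the route minus its gates that contains an edge. The ends of a long leg are not crossings.

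Because the subpaths $I_r(j)$ with $r<\rho(j)$ end at gates, all vertices of a long leg have the same level. A long leg of $j$ with level $r$ has two properties.

- **(a)** Every route crossing it has rank greater than $r$.
- **(b)** Every adjacent gate lies on another route of rank at most $r$. If $r<\rho(j)$, there is such a gate at each end.

Property (a) holds because the leg contains no gate. Property (b) holds because the leg and its adjacent gates lie in $I_r(j)$.

**Costs.** An edge $e$ has one crossing endpoint $v$ and lies on one of the routes through $v$. Say that $e$ is *attached* to the other route $k$ at $v$. Define
$$
\operatorname{class}(e)=
\begin{cases}
2\ell_k(v)-1,&\ell_k(v)=\rho(k),\\
2\ell_k(v),&\ell_k(v)<\rho(k),
\end{cases}
\qquad
c(e)=(2m)^{2J-\operatorname{class}(e)} .
$$
Smaller classes are more expensive. The definition gives a third property.

- **(c)** An edge attached to $k$ has class at most $2\rho(k)-1$, with equality whenever its class is odd.

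**Single edges are uniquely cheapest.** Let $e=xv$ be attached to $k$ at $v$, and put $s=\ell_k(v)$. Any path from $x$ to $v$ must enter $I_s(k)$.

If it enters by an edge attached to $k$, that edge has class at most $\operatorname{class}(e)$. If it enters along $k$, then $s<\rho(k)$, and the entering edge is attached to a route of rank at most $s$. By (c), its class is at most $2s-1$.

Either way, the path contains an edge costing at least $c(e)$. A rival of $e$ has more than one edge, so it costs strictly more.

**Long legs are uniquely cheapest.** Let $\pi$ be a long leg of $j$, with level $r$ and ends $x,y$. Let $K$ be the set of routes crossing $\pi$. Every edge of $\pi$ is attached to a member of $K$.

Let $q^*=2r-1$ if $r=\rho(j)$, and $q^*=2r$ otherwise. This is the class of the edges attached to $j$ along $\pi$.

Let $\sigma$ be a simple path from $x$ to $y$ with $c(\sigma)\le c(\pi)$. We prove the following by induction for $q=1,\dots,q^*$:

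> $(*)$ The paths $\sigma$ and $\pi$ have equally many edges of class $q$, and all those of $\sigma$ are attached to members of $K$.

Assume $(*)$ for smaller classes. The leg $\pi$ has fewer than $2m$ edges, so its edges of classes above $q$ together cost less than one edge of class $q$. Therefore $\sigma$ has at most as many class-$q$ edges as $\pi$.

If $q$ is odd, (a) and (c) show that $\pi$ has none, and $(*)$ follows.

Now let $q=2s$. Then $s\le r$ and $s<\rho(j)$, so $\pi$ avoids $A_s$. The path $\sigma$ avoids $A_s$ too. Otherwise it would first enter $A_s$ by an edge attached to a route of rank at most $s$. That edge has class below $q$ by (c), and that route is not in $K$ by (a), contrary to the induction hypothesis.

Consider a crossing $v$ of $\pi$ with a route $k$ at which the two edges of $\pi$ have class $2s$. Then $\ell_k(v)=s<\rho(k)$. Since $s<\rho(j)$, the vertex $v$ is not a gate of $k$. It therefore lies on a long leg $\pi'$ of $k$ with level $s$.

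By (a) and (b), $\pi'$ avoids $A_s$ and has an adjacent gate in $A_s$ at each end. Join those gates within $A_s$ to close $\pi'$ into a simple cycle. The path $\pi$ meets this cycle only at $v$, where it crosses it. The cycle therefore separates $x$ from $y$.

Since $\sigma$ avoids $A_s$, it must enter and leave $\pi'$, and it cannot use the gates to do so. Hence it has two edges attached to $k$ along $\pi'$, both of class $2s$. Different crossings $v$ involve different routes $k$, so these pairs of edges are disjoint. They already account for as many class-$q$ edges as $\pi$ has, which proves $(*)$.

Finally, suppose $\sigma\ne\pi$, and take the first edge of $\sigma$ that is not in $\pi$. There are two cases.

- It follows a crossing route. Then it is attached to $j$ and has class $q^*$.
- It follows $j$ to an adjacent gate. Then it is attached to a route of rank at most $r$ and has class at most $2r-1\le q^*$.

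In neither case is it attached to a member of $K$, contradicting $(*)$. Thus $\sigma=\pi$. □

### 3.3. Inconsistent Teachers

Theorem 2 also measures the cost of inconsistency. Let $\Gamma$ be any planar family in general position, and allow waypoints anywhere on its routes.

Let $W(\Gamma)$ be the least total number of legs with which one cost map reproduces $\Gamma$. This is the number of planner calls needed to replay the demonstrations. Let $\chi(\Gamma)$ be the least number of arcs into which the routes can be cut so that the interiors of any two arcs meet at most once.

**Corollary 1. The price of exact imitation.** *For every planar family $\Gamma$ in general position,*
$$\chi(\Gamma)\le W(\Gamma)\le O\bigl(\chi(\Gamma)\log(2\chi(\Gamma))\bigr).$$

*Proof.* Subpaths of uniquely cheapest paths are uniquely cheapest. Legs of different routes therefore cannot share two points, which gives the lower bound.

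For the upper bound, take an optimal cutting and delete a tiny arc on each side of every cut. What remains is a simple family, to which we apply Theorem 2.

Restore the deleted arcs one at a time as single-edge legs, subdividing existing edges where needed. Give each new edge a cost slightly below the current distance between its ends, or any positive cost if they are disconnected. It is then uniquely cheapest. No existing leg contains both its ends, so a small enough deficit leaves every existing leg uniquely cheapest. □

For example, Sharir and Zahl (2017) proved that $m$ algebraic plane curves of bounded degree, with no common components, can be cut into $O(m^{3/2}\operatorname{polylog}m)$ arcs that pairwise meet at most once. Simple arcs of such curves, one per curve and in general position, can thus be reproduced from an average of $O(\sqrt m\operatorname{polylog}m)$ waypoints each. No consistency assumption is needed.

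## 4. Lower Bounds

### 4.1. Waypoints Cannot Be Dropped

Take a hexagon $u_0v_0u_1v_1u_2v_2$, a triangle $a_0a_1a_2$ inside it and a triangle $b_0b_1b_2$ outside it. Add the edges $a_iu_i$ and $b_iv_i$. With indices modulo 3, consider the six paths
$$a_{i+1}a_iu_iv_i\qquad\text{and}\qquad b_{i+1}b_iv_iu_{i+1}.$$
They use every edge once, and any two share at most one vertex. Extending their ends slightly gives a simple family.

The rivals $a_{i+1}u_{i+1}v_i$ and $b_{i+1}v_{i+1}u_{i+1}$ use every edge once except those of the two triangles. So under every cost map, one of the six paths is strictly suboptimal.

### 4.2. Routes on the Torus

**Theorem 3. Polynomial stretch on the torus.** *For each integer $q\ge1$, there is a simple family of $128q^2+2$ routes on the torus for which every cost map has stretch at least $q$.*

*Proof.* Put $s=8q$ and $N=s^2+1$, and use the toroidal grid $\mathbb Z_N^2$. The set $\Lambda=\{(x,y):x\equiv sy\}$ has one point in each row and each column. It lifts to a lattice with orthogonal basis $(s,1),(-1,s)$.

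Let $\Lambda'=\Lambda+(4q,0)$. Points of $\Lambda\cup\Lambda'$ are at Euclidean distance at least $4q$ from each other. The axis-parallel squares of half-side $q$ centered at them are therefore disjoint.

Cut each row open inside an edge next to its point of $\Lambda$. Cut each column open inside an edge next to its point of $\Lambda'$. This gives a simple family of $2N$ routes.

For the row through $(x,y)\in\Lambda$ and each $a,b\in\{1,\dots,q\}$, take the subpath from $(x+a,y)$ the long way around to $(x-a,y)$, with weight $q^{-2}$. Its rival goes up $b$ steps, left $2a$ steps and down $b$ steps. Treat columns symmetrically.

Each rival stays in its own square. An edge used by a rival determines either $a$ or $b$, so $g\le1/q$. Also $f=1$ everywhere except on a route inside its own square, where $g=0$. Thus $qg\le f$, and Lemma 1 applies. □

### 4.3. Routes That Share Edges

In view of Lemma 2, one might expect Theorem 1 to hold on a fixed planar graph even when routes share edges. It does not, even for a teacher who answers every start-goal query consistently.

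**Theorem 4. Unbounded stretch with shared edges.** *For infinitely many $n$, there is an $n$-vertex planar graph with a consistent family containing one route for every pair of vertices, for which every cost map has stretch $\Omega(\sqrt{\log n/\log\log n})$.*

*Proof.* Fix $\alpha\ge2$. Put $k=2+\lceil4\alpha^2\ln(128\alpha^4)\rceil$ and $N=2^k$.

**The graph.** Take a complete binary tree of depth $k$. Place a vertex $o$ and then the leaves, in order, around a circle. For each node $z$ of depth at most $k-2$, insert a circle vertex $p_z$ between the leaves of its two subtrees. Join consecutive circle vertices.

Draw one copy of the tree inside the circle and another outside, sharing the leaves. Write $u^+,u^-$ for the copies of an internal node $u$. Join $o$ to both roots, and join $p_z$ to both copies of both children of $z$. This graph is planar and has between $N$ and $4N$ vertices.

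The vertex $o$ and the three vertices $p_z$ with $z$ of depth at most 1 divide the circle into four *quarters*. Give the circle auxiliary edge lengths that make the quarters equal, then perturb them slightly to break ties. The *owner* of $p_z$ is $z$, and a leaf owns itself.

**The routes.** Let $u,v$ denote internal nodes.

1. Join two circle vertices by the shorter arc.
2. Join $u^+$ to $v^-$ through the two roots and $o$. Join $u^\pm$ to $o$ through its root.
3. Join $u^\pm$ to $v^\pm$, in the same copy, by the tree path if one is an ancestor of the other. Otherwise use the tree path with its top vertex $z^\pm$ replaced by $p_z$.
4. To join $u^\pm$ to a circle vertex $e\ne o$, let $w$ be the owner of $e$. If $w$ is in the subtree of $u$, descend to $w$, and continue through its left child if $e=p_w$. Otherwise let $z$ be the lowest common ancestor of $u$ and $w$. Climb to the child of $z$, step to $p_z$, and take the shorter arc to $e$.

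The final arc in rule 4 is trivial if $w=z$. Otherwise, after $p_z$, it visits only vertices owned by the other subtree of $z$. It follows from the four rules that every subpath of a route is the route between its ends. Hence the family is consistent.

**The rerouting.** Put $\varepsilon=1/(4\alpha^2)$ and $F_k=1$. For $1\le d<k$, define
$$F_d=\frac{2F_{d+1}}{1-\varepsilon},\qquad\mu_d=\varepsilon F_d,$$
so that $F_d=2F_{d+1}+\mu_d$. The choice of $k$ gives
$$\mu_1\ge\mu_2\ge\frac{Ne^{\varepsilon(k-2)}}{16\alpha^2}\ge8\alpha^2N. \tag{2}$$

Use each route in the following table once. Here $x,y$ are siblings of depth $d\in\{1,\dots,k-1\}$ with parent $z$.

| Route | Weight | Rival |
|---|---|---|
| Leaf to either root | $1$ | Along the circle to $o$, then to that root |
| $x^+$ to $x^-$ | $\mu_d$ | $x^+p_zx^-$ |
| $x^\pm p_zy^\pm$ | $2\alpha\mu_d$ | $x^\pm z^\pm y^\pm$ |
| A quarter | $2\alpha N$ | Through inner tree nodes of depth at most 2 |

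The four rivals in the last row add at most $8\alpha N$ to any edge, and use no tree node deeper than 2. By (2), this is at most $\mu_d$ for $d\le2$. The loads are therefore as follows.

| Edge | $f$ | Upper bound on $g$ |
|---|---|---|
| On the circle | $2\alpha N$ | $2N$ |
| $x^\pm p_z$ | $2\alpha\mu_d$ | $2\mu_d$ |
| $x^\pm z^\pm$ | $F_d=4\alpha^2\mu_d$ | $(2\alpha+1)\mu_d$ |
| From $o$ to a root | At least $2\mu_1$ | $9\alpha N$ |
| From a leaf to its parent | $1$ | $0$ |

Every row satisfies $\alpha g\le f$. Lemma 1 gives stretch at least $\alpha$, and $\log n=O(\alpha^2\log\alpha)$ completes the proof. □

## 5. Related and Future Work

The closest work concerns which path systems arise from costs. Burton and Toint (1992) studied the inverse shortest-path problem, and Bodwin (2019) characterized unique shortest-path systems by forbidden patterns. Cizma and Linial (2022) showed that consistency often fails to imply exact optimality, even on planar graphs. Their later work (Cizma & Linial, 2026) gives the $\tilde\Theta(\sqrt n)$ worst-case stretch quoted above. Lemma 1 is the standard duality behind such questions. Theorem 1 obtains an absolute constant for planar routes in general position, while Theorem 4 shows that their stretch parameter is unbounded on planar graphs.

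A second line of work concerns arrangements of curves. For complete pseudolines, counting crossings produces a metric in which the lines are shortest (Ambartzumian, 1976; Alexander, 1978). Chan (2003) cut $m$ $x$-monotone pseudo-segments into $O(m\log m)$ pieces that extend to pseudolines. Together these ideas give a precursor of Theorem 2 for routes that all advance in a common direction. Theorem 2 allows routes to turn back and spiral, and does not extend them. Its use of shortest chains of crossing curves is related to an argument of Kynčl et al. (2015), and its record count follows the analysis of skip lists (Pugh, 1990). The parity principle in Theorem 1 is classical (Tutte, 1970).

Three questions remain open. We do not know the best constant in Theorem 1, or whether a bounded number of waypoints per route suffices in Theorem 2. We have also not proved an upper bound to accompany Theorem 4. For consistent all-pairs routes on a fixed planar graph, we know only that the worst-case stretch lies between $\Omega(\sqrt{\log n/\log\log n})$ and the general $O(\sqrt n)$.
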